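# On the welfare cost of data-based price discrimination

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller who sets prices by empirical revenue maximization (ERM) loses revenue to sampling error. What do the buyers lose? Do the pricing errors cancel when the seller serves many markets? We answer both questions by finding the bias of the ERM price. For smooth demand the bias is of order $n^{-2/3}$, with an explicit constant. With a constant pass-through rate $\rho$, buyers lose $3\rho$ dollars for each dollar the seller loses. We then determine the worst-case welfare error of $K$-markets ERM as a function of $K$ and $n$. The known rate $n^{-1/4}$ is sharp on the class for which it was proved. With one more derivative the same strategy converges at the rate $n^{-3/8}$, faster than uniform ERM. A finer segmentation attains $n^{-2/5}$, which no strategy can improve.

## 1 Introduction

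The welfare theory of third degree price discrimination (3PD) usually assumes that the seller knows demand. A seller who learns demand from a sample makes mistakes, and those mistakes also fall on buyers.

Xie, Zhu and Shishkin (2025), henceforth XZS, study a seller with $n$ observations of a valuation and a covariate. Their $K$-markets ERM strategy cuts the covariate space into $K$ intervals and charges the empirically best price in each. For revenue they prove matching upper and lower bounds. For welfare they prove upper bounds only. The distance to the full-information benchmark is $O(n^{-1/4})$ under 3PD with $K\asymp n^{1/4}$, and $O(n^{-1/3})$ under uniform pricing. These bounds do not say in which direction welfare moves. They also suggest that welfare, like revenue, suffers from the extra dimension.

This paper asks who bears the cost of the seller's errors, and whether those errors average out across markets. Any pricing error lowers revenue, whereas welfare rises when a price is too low and falls when it is too high. Both questions therefore turn on the *mean* error of the ERM price. The usual limit theory cannot find it, because the error is of order $n^{-1/3}$ and its limit law is symmetric.

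Our first result is an identity for that mean. On average, an ERM seller prices as though she faced a small unit tax. The tax bill equals the amount by which her in-sample revenue overstates her true revenue. For smooth demand, this gives

$$
\frac{\text{expected loss of consumer surplus}}{\text{expected loss of revenue}}\longrightarrow 3\rho+p^*\rho',
$$

where $\rho$ is the pass-through rate at the monopoly price $p^*$ and $\rho'$ is its derivative in the price. With linear demand, ERM overprices and buyers bear three fifths of the total loss.

Our second result concerns many markets. Suppose that the curvature of revenue is Hölder continuous with exponent $\gamma\in[0,1]$, where $\gamma=0$ stands for the class of XZS. The worst-case welfare error of $K$-markets ERM is then of exact order

$$
K^{-(1+\gamma)}+(K/n)^{(1+\gamma)/3}+K^{-1/6}n^{-1/3}.
$$

With $K\asymp n^{1/4}$, welfare converges faster under 3PD than under uniform ERM exactly when $\gamma>1/3$. For $\gamma\ge1/2$, a suitable $K$ makes ERM minimax optimal among all strategies, at the same rate as in the problem with no covariate.

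### 1.1 Related literature

**Pricing from samples.** Huang, Mansour and Roughgarden (2018), Hanneke et al. (2026) and Kleer, van Leeuwaarden and Noordenbos (2026) study the revenue of sample-based prices. The closest welfare result is Theorem 2 of XZS, whose model and strategy we use. Their proof bounds the absolute pricing error market by market, so it allows no cancellation. Thereze and Vaidya (2026) ask what observed behavior reveals about the welfare effects of 3PD, which is a question of identification.

**Incidence.** Weyl and Fabinger (2013) show that a small tax on a monopolist costs consumers $\rho$ times what it costs the firm. Demand curves with constant $\rho$ are due to Bulow and Pfleiderer (1983). Waugh (1944) observed that consumers gain from mean-zero price noise. Under constant pass-through, the bias of ERM costs consumers four times that gain.

**Cube-root estimators.** The limit law of the ERM price belongs to the theory of Chernoff (1964) and Kim and Pollard (1990). See Segal (2003) and Prasad (2008) for its use in pricing.

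The idea that averaging cube-root estimators improves their rate is due to Banerjee, Durot and Sen (2019) and Shi, Lu and Song (2018). The gain is limited by the available bound on the bias. The former obtain $o(n^{-1/2})$ for the inverse isotonic estimator, and the latter about $n^{-5/12}$ for a class of M-estimators. For isotonic regression, Han and Kato (2022) bound the distance to the limit law by $n^{-1/3}$ up to logarithms. These results do not identify the leading term of the bias, and we know of no earlier derivation of it for the ERM price.

Differentiating an expected maximum to learn about its location is a known device (Pimentel, 2014). We differentiate with respect to one buyer's valuation, which avoids a strong Gaussian approximation.

**Integrals over estimated sets.** Benchmark welfare is an integral over the set on which marginal revenue has a given sign. For such integrals of an $s$-smooth function, Chen and Gao (2026) establish the dimension-free rate $n^{-s/(2s+1)}$, attained by sieve estimators under sufficient smoothness. Theorem 5 below is a standard bound of this kind. What is new is that unsmoothed, market-by-market ERM attains it.

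## 2 Setup

A buyer has valuation $Y\in[0,1]$ and covariate $X\in[0,1]$, with joint distribution $F$. Let $f(y|x)$ be the conditional density of $Y$, let $f_X$ be the density of $X$, and put $r(y,x)=y\,\mathbb P(Y\ge y\mid X=x)$. Subscripts on $r$ denote partial derivatives. A pricing function $p$ generates revenue, welfare and consumer surplus

$$
R(p)=\mathbb E\,r(p(X),X),\qquad W(p)=\mathbb E[Y\mathbf 1\{Y\ge p(X)\}],\qquad S(p)=W(p)-R(p).
$$

We write $W(p,F)$ when the distribution matters. The benchmark price $p_D^*(x)$ maximizes $r(\cdot,x)$.

**Assumption 1.** The seller observes $n$ independent draws from $F$.

This assumption is maintained throughout. Fix constants $C_0,L>0$, $0<C^*<2<\overline C$ and $0<\underline C\le1\le\overline C'$.

**Assumption 2.** The class $\mathcal F_0$ consists of the distributions such that:

1. $f(\cdot|x)$ is $C_0$-Lipschitz for every $x$;
2. $-\overline C\le r_{yy}(\cdot,x)\le-C^*$ almost everywhere, for every $x$;
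3. $r_y(y,\cdot)$ is $\overline C$-Lipschitz for every $y$;
4. $\underline C\le f_X\le\overline C'$.

For $\gamma\in(0,1]$, the class $\mathcal F_\gamma\subset\mathcal F_0$ also requires

$$
|r_{yy}(y,x)-r_{yy}(y',x')|\le L(|y-y'|+|x-x'|)^\gamma .
$$

*Remark.* XZS further assume that optimal prices are interior, which is automatic by Lemma C.1, and that the density is continuously differentiable near them. Our upper and lower bounds hold with or without the second condition.

For a single market, write $Q(p)=\mathbb P(Y\ge p)$ and $R(p)=pQ(p)$. Here smoothness is needed only near the optimum.

**Assumption 3.** There are a price $p^*$ and a constant $A$ such that:

1. $R(p^*)-R(p)\ge(p-p^*)^2/A$ for all $p\in[0,1]$;
2. the interval $[p^*-2/A,\,p^*+2/A]$ lies in $[0,1]$, and on it $Y$ has an $A$-Lipschitz density $f$ with $1/A\le f\le A$.

Put $J=[p^*-1/A,\,p^*+1/A]$ and $q^*=Q(p^*)$. The first-order condition reads $q^*=p^*f(p^*)$. The virtual value is

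$$
\varphi(p)=p-\frac{Q(p)}{f(p)}=-\frac{R'(p)}{f(p)},\qquad p\in J,
$$

and we set $\varphi=0$ outside $J$. Thus $\varphi(p)$ is the marginal cost at which $p$ would satisfy an informed monopolist's first-order condition.

**Strategies.** Let $\hat Q(p)$ be the fraction of observations with $Y_i\ge p$, and let $\hat R(p)=p\hat Q(p)$. The uniform ERM price $\hat p$ is the smallest maximizer of $\hat R$.

The $K$-markets ERM strategy $\hat p_D$ applies this rule separately on each interval $I_k=[(k-1)/K,k/K]$. It charges $1$ in a market with no observations. The pricing function $\tilde p_K$ charges the true optimal price of each of these markets.

**Notation.** The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide constants that depend only on those in the assumptions in force, and on the order of any moment being bounded. We write $\|\cdot\|_s$ for the $L^s$ norm of a random variable.

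Let $B$ be a two-sided standard Brownian motion and $Z=\arg\max_t\{B(t)-t^2\}$. Put $\zeta=\mathbb EZ^2\approx0.2636$ (Groeneboom and Wellner, 2001).

## 3 Welfare under the $K$-markets ERM strategy

### 3.1 Uniform pricing

Let $D_n=R(p^*)-\mathbb E R(\hat p)$ be the seller's expected loss.

**Theorem 1.** *Under Assumption 3,*

$$
q^*\,\mathbb E\varphi(\hat p)=\mathbb E\big[\hat R(\hat p)-R(\hat p)\big]+O(n^{-5/6}).
$$

*The expectation on the right is at least $D_n$ and is $O(n^{-2/3})$.*

The left side is the average implicit tax times the quantity sold. The right side is the seller's overfitting. Although $\varphi(\hat p)$ is typically of order $n^{-1/3}$, its mean is only $O(n^{-2/3})$.

The proof raises one buyer's valuation from low to high and computes the gain in maximal sample revenue in two ways. In total, the gain is one more sale at roughly the price $\hat p$. Along the way, revenue rises only while that buyer sets the price, and it rises at a rate equal to the number of sales. Equating the two expressions gives $\mathbb E\hat p\approx\mathbb E[\hat Q(\hat p)/f(\hat p)]$.

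Near $p^*$, define the pass-through rate $\rho(p)=1/\varphi'(p)$. Write $\rho=\rho(p^*)$, $\rho'=\rho'(p^*)$ and

$$
\delta=\zeta\,\big(2\rho\,p^{*2}R(p^*)\big)^{1/3},\qquad \Lambda=3\rho+p^*\rho'.
$$

**Theorem 2.** *Let Assumption 3 hold, with $f$ twice continuously differentiable on $J$. Then $D_n=(\delta+o(1))n^{-2/3}$, and*

$$
\begin{aligned}
q^*\,\mathbb E\varphi(\hat p)&=(4+o(1))\,D_n,\\
q^*\,(\mathbb E\hat p-p^*)&=(4\rho+p^*\rho'+o(1))\,D_n,\\
S(p^*)-\mathbb ES(\hat p)&=(\Lambda+o(1))\,D_n,\\
W(p^*)-\mathbb EW(\hat p)&=(1+\Lambda+o(1))\,D_n .
\end{aligned}
$$

*The remainders are uniform over any family with a common $A$ in which $f''$ is uniformly bounded and equicontinuous.*

The formula for $D_n$ is a routine consequence of cube-root asymptotics. The other four rest on Theorem 1.

The factor $4$ does not depend on demand, so the implicit tax is always positive in large samples. With constant pass-through, the bias costs consumers $4\rho D_n$ and price dispersion returns $\rho D_n$ to them. The ratio of their loss to the seller's is therefore three times the ratio under an actual tax.

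### 3.2 Price discrimination

Following XZS, we measure the welfare error by

$$
\mathcal E_{n,K}(F)=\mathbb E\,\big|W(\hat p_D,F)-W(p_D^*,F)\big|.
$$

**Theorem 3.** *For $\gamma\in[0,1]$ and $1\le K\le n$,*

$$
\sup_{F\in\mathcal F_\gamma}\mathcal E_{n,K}(F)\lesssim K^{-(1+\gamma)}+(K/n)^{(1+\gamma)/3}+K^{-1/6}n^{-1/3}.\tag{1}
$$

The first term comes from charging one price per market, the second from the bias of ERM, and the third from its noise. The third term *decreases* in $K$. Each price has an error of order $(K/n)^{1/3}$, and averaging over markets divides this by $\sqrt K$.

The next result gives the signed cost of sampling. Let $\delta(x)$ and $\Lambda(x)$ be the constants of Theorem 2 for the law of $Y$ given $X=x$.

**Corollary 1.** *Let $F\in\mathcal F_1$. Suppose that $f_X$ is continuous, and that $f(y|x)$ and its first two $y$-derivatives are jointly continuous. If $K\to\infty$ and $n/K\to\infty$, then*

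$$
\begin{aligned}
(n/K)^{2/3}\big[R(\tilde p_K)-\mathbb ER(\hat p_D)\big]&\to\int_0^1\delta(x)f_X(x)^{1/3}dx,\\
(n/K)^{2/3}\big[S(\tilde p_K)-\mathbb ES(\hat p_D)\big]&\to\int_0^1\Lambda(x)\delta(x)f_X(x)^{1/3}dx .
\end{aligned}
$$

*If also $K/n^{1/4}\to\infty$, the same limits hold with $p_D^*$ in place of $\tilde p_K$.*

## 4 Limitations on the convergence of welfare

### 4.1 The $K$-markets ERM strategy

None of the three terms in (1) can be improved.

**Theorem 4.** *For each $\gamma\in[0,1]$ there is a constant $C$ such that, for $1\le K\le n/C$,*

$$
\sup_{F\in\mathcal F_\gamma}\mathcal E_{n,K}(F)\gtrsim K^{-(1+\gamma)}+(K/n)^{(1+\gamma)/3}+K^{-1/6}n^{-1/3}.
$$

*Moreover, for each fixed distribution satisfying Assumption 3, uniform ERM has $\mathbb E|W(\hat p)-W(p^*)|\asymp n^{-1/3}$ as $n\to\infty$.*

For the first two terms, we let marginal revenue fall faster on one side of the optimal price than on the other. Symmetric disturbances then produce asymmetric price changes, which do not cancel.

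### 4.2 Arbitrary strategies

**Theorem 5.** *For $\gamma\in[0,1]$ and all large $n$, every data-based pricing strategy $\check p$ satisfies*

$$
\sup_{F\in\mathcal F_\gamma}\mathbb E\big|W(\check p,F)-W(p_D^*,F)\big|\gtrsim n^{-(1+\gamma)/(3+2\gamma)} .
$$

*This remains true if $X$ is known to be independent of $Y$.*

Substitution in Theorems 3–5 gives the following exact orders for the worst-case welfare error of ERM.

| Smoothness | Error at $K\asymp n^{1/4}$ | Best $K\le n/C$ | Error at the best $K$ |
|---|---|---|---|
| $0\le\gamma\le1/2$ | $n^{-(1+\gamma)/4}$ | $n^{1/4}$ | $n^{-(1+\gamma)/4}$ |
| $1/2\le\gamma\le1$ | $n^{-3/8}$ | $n^{2\gamma/(3+2\gamma)}$ | $n^{-(1+\gamma)/(3+2\gamma)}$, minimax optimal |

Thus the welfare bounds of XZS are sharp for their strategies on their class. Their ordering reverses once $\gamma>1/3$, and the covariate has no effect on the minimax rate once $\gamma\ge1/2$.

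## 5 Examples

**Linear demand.** If $Y$ is uniform, then $\rho=1/2$ and $\rho'=0$. To leading order, the seller loses $0.105\,n^{-2/3}$ and overprices by $0.418\,n^{-2/3}$. Consumers lose $3/2$ times as much as the seller. Splitting this market into a fixed number $K$ of equally likely markets, using an uninformative covariate, multiplies both losses by $K^{2/3}$.

**Constant pass-through.** If $Q(p)=(1-p)^k$ with $k>0$, then $\rho=k/(k+1)$ and $\Lambda=3k/(k+1)$.

**Power distributions.** The simulations of XZS use conditional laws $Q(p)=1-p^k$ with $k\in[1,2]$. For each such law, $\rho=1/(k+1)$ and $p^*\rho'=(k-1)/(k+1)$. Hence $\Lambda=(k+2)/(k+1)$, and buyers lose more than the seller.

## 6 Discussions

**The sign of the consumers' loss.** The constant $\Lambda$ is positive whenever pass-through is nondecreasing in the price. It can be negative, because $f''(p^*)$ can be varied to change $\rho'$ while $p^*$ and $\rho$ stay fixed.

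**Averaging without a covariate.** Split a sample from the $Y$-marginal of some $F\in\mathcal F_1$ into $K\asymp n^{2/5}$ groups of equal size $m$, and average their ERM prices. By (7) below and Lemma C.2, the mean squared error is $O(m^{-4/3}+m^{-2/3}/K)=O(n^{-4/5})$. Averaging therefore reaches the usual nonparametric rate for two derivatives. A bias bound of order $m^{-1/2}$ would give only $n^{-3/4}$.

**An open problem.** For $\gamma<1/2$, we have determined the rate of ERM but not the minimax rate. Can a strategy that shares information across markets improve on the exponent $(1+\gamma)/4$?

## Appendix A. Proofs for upper bounds and expansions

For a single market, write $u=\hat p-p^*$ and $G=\hat Q-Q$. Define

$$
\omega(t)=\sup_{|p-p^*|\le t}|G(p)-G(p^*)|+t\,|G(p^*)| .
$$

Since $\hat R(p)-R(p)=pG(p)$,

$$
\big|(\hat R-R)(p)-(\hat R-R)(p^*)\big|\le\omega(|p-p^*|).\tag{2}
$$

### Proof of Theorem 1

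Write $J=[\alpha,\beta]$, and let $p_J$ be the smallest maximizer of $\hat R$ over $J$. If $\hat p\in(\alpha,\beta)$, then $p_J=\hat p$ and this price is one of the observations. Lemma C.2 and Markov's inequality for $|u|^3$ give

$$
\mathbb P\big(\hat p\notin(\alpha,\beta)\big)\lesssim n^{-1},\qquad \|p_J-p^*\|_2\lesssim n^{-1/3}.\tag{3}
$$

**Step 1: moving one valuation.** Fix $Y_2,\dots,Y_n$, and let $N(p)$ count those that are at least $p$. Put $M_0=\max_{p\in J}pN(p)$. For $y\in J$, put

$$
M(y)=\max_{p\in J}p\big(N(p)+\mathbf 1\{y\ge p\}\big)=\max\Big\{M_0,\ \max_{\alpha\le p\le y}p\,(N(p)+1)\Big\}.
$$

As $N$ is nonincreasing, the second expression shows that $M$ is nondecreasing and $n$-Lipschitz.

In the first expression, every maximizer is one of $y,\beta,Y_2,\dots,Y_n$. For all but finitely many $y$, the values at the candidates other than $y$ are locally constant in $y$ and differ from $y(N(y)+1)$. At such $y$,

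$$
M'(y)=(N(y)+1)\,\mathbf 1\{p_J=y\text{ when }Y_1=y\}.
$$

Integrate over $J$, use that $Y_1$ has density $f$ there, and average over $Y_2,\dots,Y_n$. This gives

$$
\mathbb E[M(\beta)-M(\alpha)]=\mathbb E\left[\frac{n\hat Q(p_J)}{f(p_J)}\mathbf 1\{p_J=Y_1\}\right]=\mathbb E\,\frac{\hat Q(p_J)}{f(p_J)}+O(n^{-1}).\tag{4}
$$

The last equality uses exchangeability, (3), and the fact that observations in $J$ are almost surely distinct.

**Step 2: the value of one more sale.** Let $p^-$ be the value of $p_J$ when $Y_1<\alpha$, and $p^+$ its value when $Y_1>\beta$. Both depend only on $Y_2,\dots,Y_n$. They maximize $pN(p)$ and $p(N(p)+1)$ over $J$, respectively. Evaluating each objective at the other's maximizer gives

$$
p^-\le M(\beta)-M_0\le p^+ .
$$

The difference $M(\alpha)-M_0$ lies in $[0,1]$, and it vanishes unless $\alpha(N(\alpha)+1)>p^*N(p^*)$. Because $R(p^*)-R(\alpha)\ge A^{-3}$, Chebyshev's inequality bounds the probability of that event by $O(1/n)$. Hence

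$$
\mathbb Ep^--O(n^{-1})\le\mathbb E[M(\beta)-M(\alpha)]\le\mathbb Ep^+ .\tag{5}
$$

**Step 3: one buyer has little effect on the mean price.** Let $T$ be the number of observations above $\beta$, and let $\pi=\mathbb P(Y>\beta)\ge A^{-2}$. By exchangeability,

$$
\mathbb Ep^+=\mathbb E[p_J\mid Y_1>\beta]=\frac{\mathbb E[p_JT]}{n\pi}=\mathbb Ep_J+\frac{\operatorname{Cov}(p_J,T)}{n\pi}.
$$

By (3) and the Cauchy–Schwarz inequality, the last term is $O(n^{-1/3}n^{-1/2})$. The same argument applies to $p^-$, using the observations below $\alpha$. Together with (4) and (5), this proves

$$
\mathbb E\left[p_J-\frac{\hat Q(p_J)}{f(p_J)}\right]=O(n^{-5/6}).\tag{6}
$$

**Step 4: conclusion.** On $J$,

$$
\varphi(p)=p-\frac{\hat Q(p)}{f(p)}+\frac{\hat R(p)-R(p)}{pf(p)} .
$$

The function $1/(pf(p))$ is Lipschitz on $J$ and equals $1/q^*$ at $p^*$. The Dvoretzky–Kiefer–Wolfowitz (DKW) inequality, $\mathbb P(\sup|G|>t)\le2e^{-2nt^2}$, gives $\|\sup|\hat R-R|\|_2\lesssim n^{-1/2}$.

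Evaluate the display at $p_J$ and take expectations. By (3) and Cauchy–Schwarz, replacing the last denominator by $q^*$ costs $O(n^{-5/6})$. Replacing $p_J$ by $\hat p$ in $\varphi$ and in $\hat R-R$ costs $O(1/n)$. With (6), this gives the identity.

Finally, $\mathbb E\hat R(\hat p)\ge\mathbb E\hat R(p^*)=R(p^*)$. With (2) and Lemma C.2, we obtain

$$
D_n\le\mathbb E[\hat R(\hat p)-R(\hat p)]\le\mathbb E\,\omega(|u|)\lesssim n^{-2/3}.\qquad\blacksquare
$$

### Proof of Theorem 2

Let $\kappa=-R''(p^*)$ and $f^*=f(p^*)$. Then $\rho=f^*/\kappa$ and $R(p^*)=p^{*2}f^*$. Take $\varepsilon$ as in Lemma C.3. That lemma and $\mathbb E|u|^3\lesssim1/n$ give

$$
D_n=\tfrac\kappa2\,\mathbb Eu^2+O(n^{-1})=(\zeta+o(1))\tfrac{\kappa\varepsilon^2}{2}=(\delta+o(1))n^{-2/3}.
$$

The lemma also gives $\mathbb E\hat R(\hat p)-R(p^*)=(3+o(1))D_n$. Adding $D_n$ shows that $\mathbb E[\hat R(\hat p)-R(\hat p)]=(4+o(1))D_n$. Theorem 1 now yields the first formula.

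Next expand $\varphi$ to second order. The remainder is at most $u^2\eta(|u|)$, where $\eta$ is bounded, tends to zero at zero, and can be chosen common to the family. By Lemma C.2 its mean is $o(n^{-2/3})$. We have $\varphi'(p^*)=1/\rho$, $\varphi''(p^*)=-\rho'/\rho^2$ and $\tfrac12f^*\mathbb Eu^2=(\rho+o(1))D_n$. Therefore

$$
(4+o(1))D_n=\frac{q^*\,\mathbb Eu}{\rho}-\frac{p^*\rho'}{\rho}D_n ,
$$

which is the second formula.

Since $S'=-Q$ and $S''=f$ on $J$,

$$
S(p^*)-\mathbb ES(\hat p)=q^*\mathbb Eu-\tfrac12f^*\mathbb Eu^2+O(n^{-1})=(3\rho+p^*\rho'+o(1))D_n .
$$

The last formula follows from $W=R+S$. $\blacksquare$

### Proof of Theorem 3

Let $\pi_k=\mathbb P(X\in I_k)\asymp1/K$, and let $n_k$ be the number of observations in $I_k$. Let $R_k$, $W_k$ and $\tilde p_k$ be the revenue function, welfare function and optimal price of the law of $Y$ given $X\in I_k$. By Lemma C.1, these laws satisfy Assumption 3 with a common $A$.

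**Estimation error.** Suppose that market $k$ has $m\ge1$ observations, and let $u=\hat p_k-\tilde p_k$ be the error of its ERM price. Its density $f_k$ is Lipschitz, so its virtual value $\varphi_k$ satisfies

$$
R_k'(\hat p_k)=-f_k(\tilde p_k)\varphi_k(\hat p_k)+O(u^2).
$$

This holds outside $J$ as well, because $|u|\ge1/A$ there. Hölder continuity gives $R_k'(\hat p_k)=R_k''(\tilde p_k)u+O(|u|^{1+\gamma})$ when $\gamma>0$. Theorem 1 and Lemma C.2 therefore imply

$$
|\mathbb ER_k'(\hat p_k)|\lesssim m^{-2/3},\qquad|\mathbb Eu|\lesssim m^{-(1+\gamma)/3}.\tag{7}
$$

For $\gamma=0$, the second bound follows from Lemma C.2 alone. Also,

$$
W_k(\hat p_k)-W_k(\tilde p_k)=-\tilde p_kf_k(\tilde p_k)\,u+O(u^2).\tag{8}
$$

The left side of (8) thus has mean $O((1+m)^{-(1+\gamma)/3})$ and variance $O((1+m)^{-2/3})$. Both bounds are trivial for $m=0$.

Given the counts $(n_k)$, the market prices are independent, and $W(\hat p_D)=\sum_k\pi_kW_k(\hat p_k)$. For a binomial count, $\mathbb E(1+n_k)^{-1}\le(n\pi_k)^{-1}$. Jensen's inequality then gives

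$$
\mathbb E(1+n_k)^{-\theta}\le(n\pi_k)^{-\theta},\qquad0<\theta\le1.\tag{9}
$$

Bounding the conditional mean and conditional standard deviation separately,

$$
\mathbb E|W(\hat p_D)-W(\tilde p_K)|\lesssim(K/n)^{(1+\gamma)/3}+\Big(\sum_k\pi_k^2\,(K/n)^{2/3}\Big)^{1/2}.
$$

The last term is of order $K^{-1/6}n^{-1/3}$.

**Approximation error.** Parts 2 and 3 of Assumption 2 make $p_D^*$ Lipschitz. By concavity, $\tilde p_k$ lies between the minimum and maximum of $p_D^*$ on $I_k$. Hence $e(x)=\tilde p_k-p_D^*(x)$ is $O(1/K)$ on $I_k$.

Fix $x_k\in I_k$. For $\gamma>0$, the first-order conditions for $\tilde p_k$ and $p_D^*(x)$ give

$$
0=\int_{I_k}r_y(\tilde p_k,x)f_X(x)\,dx=r_{yy}(\tilde p_k,x_k)\int_{I_k}ef_X+O(\pi_kK^{-1-\gamma}).
$$

So $\int_{I_k}ef_X=O(\pi_kK^{-1-\gamma})$. For $\gamma=0$ this bound is immediate.

The function $yf(y|x)$ is Lipschitz in $y$. It is also Lipschitz in $x$, because it equals $y^{-1}\int_0^yr_y(t,x)\,dt-r_y(y,x)$. Therefore, on $I_k$,

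$$
\int_{p_D^*(x)}^{\tilde p_k}yf(y|x)\,dy=\tilde p_kf(\tilde p_k|x_k)\,e(x)+O(K^{-2}).
$$

Integrating against $f_X$ and summing over $k$ gives

$$
|W(\tilde p_K)-W(p_D^*)|\lesssim K^{-1-\gamma}.\tag{10}
$$

Adding the two errors proves (1). $\blacksquare$

### Proof of Corollary 1

The market laws, for all $K$ and $k$, form a family to which Theorem 2 applies uniformly. Let $\delta_k$ and $\Lambda_k$ be their constants. By joint continuity, these differ from $\delta(x)$ and $\Lambda(x)$ by $o(1)$, uniformly over $k$ and $x\in I_k$.

With $m\ge0$ observations, the expected revenue loss in market $k$ is $(\delta_k+\epsilon_{k,m})(1+m)^{-2/3}$. Here $\epsilon_{k,m}$ is bounded and tends to zero as $m\to\infty$, uniformly over markets.

The variables $(n\pi_k/(1+n_k))^{2/3}$ tend to one in probability, uniformly in $k$. By (9) with $\theta=1$, they are uniformly integrable. The total loss is therefore

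$$
\sum_k\pi_k(\delta_k+o(1))(n\pi_k)^{-2/3}=(K/n)^{2/3}\cdot\frac1K\sum_k(\delta_k+o(1))(K\pi_k)^{1/3}.
$$

The Riemann sum converges to the stated integral. The same argument with $\Lambda_k\delta_k$ handles consumer surplus.

For the final claim, $R(p_D^*)-R(\tilde p_K)\lesssim\sup e^2\lesssim K^{-2}$. By (10), the same bound holds for the absolute difference in $W$, and hence in $S$. It is $o((K/n)^{2/3})$ when $K/n^{1/4}\to\infty$. $\blacksquare$

## Appendix B. Proofs for lower bounds

Throughout, $X$ is uniform and $z=y-1/2$. Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals one on $[-1/2,1/2]$ and zero outside $[-1,1]$. Let $a>0$ be a sufficiently small constant. We specify distributions through

$$
r(y,x)=y(1-y)+\psi(y,x),
$$

and Lemma C.4 places them in $\mathcal F_\gamma$. Let $U$ denote the distribution with $\psi=0$.

### Proof of Theorem 4

It suffices to obtain each of the three terms separately. For a function $v$ of $x$, define $F_v$ by

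$$
\psi(y,x)=\chi(4z)\Big[v(x)z-\frac{a\,z|z|^{1+\gamma}}{2+\gamma}\Big].
$$

For $|z|\le1/8$, this gives

$$
r_y(y,x)=-2z-a|z|^{1+\gamma}+v(x).\tag{11}
$$

Under $F_0$, the case $v=0$, the covariate is uninformative and the optimal price is $1/2$.

**Step 1: the term $K^{-(1+\gamma)}$.** Take $v(x)=(a/K)\sin(2\pi Kx)$. The density is affine in $v$, and $v$ integrates to zero on each market. So every market has the same valuation law under $F_v$ as under $F_0$. The welfare generated by $\hat p_D$ therefore has the same distribution in the two cases. It remains to separate the benchmarks.

By (11), the optimal price at $x$ under $F_v$ is $1/2+z$, where $2z+a|z|^{1+\gamma}=v(x)$. This $z$ has the sign of $v$, and $|v|/3\le|z|\le|v|$. For $y=1/2+t$ with $t$ between $0$ and $z$, Lemma C.4 gives

$$
yf(y|x)=\tfrac12+t-v+O(|vt|+a|t|^{1+\gamma}).
$$

Moving the price from $1/2$ to $1/2+z$ thus changes welfare at $x$ by

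$$
-\frac z2+\Big(vz-\frac{z^2}2\Big)+O(|v|z^2+a|z|^{2+\gamma})\ \ge\ -\frac v4+\frac a8|z|^{1+\gamma}.
$$

The inequality uses $-z/2=-v/4+a|z|^{1+\gamma}/4$ and $vz-z^2/2\ge z^2/2$. The remainder is absorbed because $|z|\le|v|\le a$ is small.

Now integrate over $x$. Since $\int v=0$ and $W(1/2,F_v)=W(1/2,F_0)$, the benchmarks differ by at least a constant times $K^{-(1+\gamma)}$. Under one of the two distributions, the expected error is at least half this gap.

**Step 2: the term $(K/n)^{(1+\gamma)/3}$.** Let $b(m)=\mathbb EW(\hat p)-W(p^*)$ in a single market with $m$ observations.

If $\gamma<1$, use $F_0$. Equations (7) and (11) give $2\,\mathbb Eu=-a\,\mathbb E|u|^{1+\gamma}+O(m^{-2/3})$, since the region $|u|>1/8$ contributes only $O(\mathbb Eu^2)$. By (8) and Lemma C.2(ii),

$$
b(m)=\tfrac a4\,\mathbb E|u|^{1+\gamma}+O(m^{-2/3})\gtrsim m^{-(1+\gamma)/3}
$$

for large $m$. If $\gamma=1$, use $U$, for which Theorem 2 gives $-b(m)\gtrsim m^{-2/3}$ for large $m$.

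In either case, there are a fixed sign and positive constants $c,C'$ such that

$$
\pm b(m)\ge c(1+m)^{-(1+\gamma)/3}-C'(1+m)^{-1}\qquad\text{for all }m\ge0 .
$$

The mean signed welfare error of $\hat p_D$ is $\mathbb E\,b(n_1)$. By Jensen's inequality and (9), its absolute value is at least $c(1+n/K)^{-(1+\gamma)/3}-C'K/n$. This has the required order when $n/K$ is large.

**Step 3: the term $K^{-1/6}n^{-1/3}$.** Use $U$. Let $\mu(m)$ be the mean absolute deviation of $W(\hat p)$ from its mean, with $m$ observations. By (8), Lemma C.3 and uniform integrability, $m^{1/3}\mu(m)$ has a positive limit. The last argument of Step 2 then gives $\mathbb E\mu(n_1)\gtrsim(K/n)^{1/3}$.

Condition on the counts, and let $\xi_k$ be $W_k(\hat p_k)$ minus its conditional mean. These variables are conditionally independent and centered. We use three inequalities in turn: $\mathbb E|V-c|\ge\frac12\mathbb E|V-\mathbb EV|$ for any constant $c$, Marcinkiewicz–Zygmund, and Cauchy–Schwarz. They give

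$$
\mathcal E_{n,K}(U)\ge\frac1{2K}\mathbb E\Big|\sum_k\xi_k\Big|\gtrsim\frac1K\,\mathbb E\Big(\sum_k\xi_k^2\Big)^{1/2}\ge K^{-3/2}\sum_k\mathbb E|\xi_k|\gtrsim K^{-1/2}(K/n)^{1/3}.
$$

**Step 4: uniform ERM.** Under Assumption 3, $W$ is monotone and bounded, and $|W'|\asymp1$ on $J$. Hence $|W(\hat p)-W(p^*)|\asymp|u|$, and Lemma C.2 gives the claim. $\blacksquare$

*Remark.* For $\gamma>0$ the densities above are continuously differentiable. For $\gamma=0$, replace $z|z|$ by $z\sqrt{z^2+\eta^2}$. The resulting distributions are smooth and remain in $\mathcal F_0$. As $\eta\to0$, their densities and optimal prices converge uniformly, so $\mathcal E_{n,K}$ converges for fixed $n$ and $K$. The lower bound therefore holds under the differentiability condition of XZS.

### Proof of Theorem 5

Let $h=n^{-1/(3+2\gamma)}$, and define $F'$ by $\psi=ah^{1+\gamma}z\,\chi(z/h)$. Its density differs from that of $U$ by $O(ah^{1+\gamma})$, and only where $|z|\le h$. The chi-square divergence for one observation is thus $O(a^2/n)$. For small $a$, the two laws of the sample are within total variation distance $1/2$.

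By Lemma C.4, $|W(p,F')-W(p,U)|\lesssim h^{2+\gamma}$ for every pricing function $p$. Also $W(p,U)=\frac12\int(1-p^2)$. The optimal price is $1/2$ under $U$ and $1/2+ah^{1+\gamma}/2$ under $F'$. So the benchmark welfare levels $w$ and $w'$ satisfy

$$
w-w'\ge\tfrac a4h^{1+\gamma}-O(h^{2+\gamma}).
$$

For the statistic $T=W(\check p,U)$, the total variation bound implies

$$
\mathbb E_U|T-w|+\mathbb E_{F'}|T-w'|\ge\tfrac12(w-w').
$$

Replacing $T$ by $W(\check p,F')$ in the second term changes it by $O(h^{2+\gamma})$. One of the two welfare errors is therefore at least a constant times $h^{1+\gamma}$. Under both distributions, $X$ is independent of $Y$. $\blacksquare$

## Appendix C. Auxiliary lemmas

**Lemma C.1.** *For $F\in\mathcal F_0$, every mixture of the conditional laws of $Y$ satisfies Assumption 3, with $A$ depending only on the constants of the class.*

*Proof.* The revenue function of the mixture has $R(0)=R(1)=0$, $R'(0)=1$ and $-\overline C\le R''\le-C^*$ almost everywhere. This gives quadratic growth around $p^*$, and $p^*\ge1/\overline C$. It also gives $C^*p^{*2}\le2R(p^*)\le\overline C(1-p^*)^2$, which keeps $p^*$ away from one.

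The density is $C_0$-Lipschitz. Since $y^2f(y)=R(y)-yR'(y)=-\int_0^ytR''(t)\,dt$, it lies between $C^*/2$ and $\overline C/2$. $\blacksquare$

**Lemma C.2.** *Let Assumption 3 hold.*

*(i) For every $s\ge1$, $\|u\|_s\lesssim n^{-1/3}$ and $\|\omega(|u|)\|_s\lesssim n^{-2/3}$.*

*(ii) For a fixed distribution, there are $c,\eta>0$ such that $\mathbb P(|u|>\eta n^{-1/3})\ge c$ for all large $n$.*

*Proof.* (i) This is the standard peeling argument, also used by XZS. For $1/n\le t\le2$, the interval $[p^*-t,p^*+t]$ has probability $\pi\lesssim t$. Let $T$ be the number of observations in it.

Given $T$, the DKW inequality bounds the largest deviation of a subinterval's count from its conditional mean by $O(\sqrt T)$ in $L^s$. The conditional and unconditional means differ by at most $|T-n\pi|$, which is $O(\sqrt{nt})$ in $L^s$ by Rosenthal's inequality. Since also $\|G(p^*)\|_s\lesssim n^{-1/2}$,

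$$
\|\omega(t)\|_s\lesssim\sqrt{t/n}.\tag{12}
$$

By (2) and the optimality of $\hat p$, we have $u^2/A\le\omega(|u|)$. Put $t_j=2^jn^{-1/3}$. For $j\ge1$ and every $s'\ge1$, Markov's inequality gives

$$
\mathbb P(t_{j-1}<|u|\le t_j)\le\mathbb P\big(\omega(t_j)\ge t_j^2/(4A)\big)\lesssim2^{-3js'/2}.
$$

Take $s'=2s$ and sum over $j$ to bound $\mathbb E|u|^s$. By Cauchy–Schwarz on each of these events,

$$
\mathbb E\,\omega(|u|)^s\lesssim\sum_{j\ge0}(t_j/n)^{s/2}\,2^{-3js/2}\lesssim n^{-2s/3}.
$$

(ii) The variable $n^{2/3}[\hat R(p^*+n^{-1/3})-\hat R(p^*)]$ has bounded mean. After centering, Lindeberg's theorem makes it asymptotically normal with variance $p^{*2}f(p^*)>0$. So for some $c>0$ and all large $n$, it exceeds one with probability at least $2c$.

If it exceeds one and $|u|\le\eta n^{-1/3}$, then (2) forces $\omega(\eta n^{-1/3})>n^{-2/3}$. By (12), that event has probability $O(\sqrt\eta)$, which is below $c$ for small $\eta$. $\blacksquare$

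**Lemma C.3.** *In the setting of Theorem 2, let $\kappa=-R''(p^*)$ and $\varepsilon=\big(4p^{*2}f(p^*)/(\kappa^2n)\big)^{1/3}$. Along any sequence of distributions in the family, $u/\varepsilon$ converges in law to $Z$, and*

$$
\frac{\mathbb Eu^2}{\varepsilon^2}\to\zeta,\qquad\frac{\mathbb E\hat R(\hat p)-R(p^*)}{\kappa\varepsilon^2/2}\to3\zeta .
$$

*Proof.* Assumption 3 bounds $\kappa$ above and away from zero, so $\varepsilon\asymp n^{-1/3}$. Define

$$
V_n(t)=\frac{\hat R(p^*+\varepsilon t)-\hat R(p^*)}{\kappa\varepsilon^2/2}.
$$

On compact sets, its mean converges uniformly to $-t^2$. Up to a uniformly negligible term, its centered part is $p^*[G(p^*+\varepsilon t)-G(p^*)]/(\kappa\varepsilon^2/2)$.

By the quantile transform, the bracket is an increment of a uniform empirical process over an interval of length $f(p^*)\varepsilon|t|(1+o(1))$. The joint law of such increments does not depend on their base point. We have $\varepsilon\to0$, $n\varepsilon\to\infty$ and $(\kappa\varepsilon^2/2)^2=p^{*2}f(p^*)\varepsilon/n$. The functional central limit theorem for the local uniform empirical process therefore gives $V_n\Rightarrow B(t)-t^2$ on compact sets.

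The limit is continuous, tends to $-\infty$, and has an almost surely unique maximizer. The maximizers $u/\varepsilon$ are tight by Lemma C.2. Under these conditions the argmax theorem (Kim and Pollard, 1990, Theorem 2.7) gives $u/\varepsilon\Rightarrow Z$. Tightness also gives $\max V_n\Rightarrow\max_t\{B(t)-t^2\}$.

By (2), $0\le\max V_n\le\omega(|u|)/(\kappa\varepsilon^2/2)$. Lemma C.2 thus makes both $\max V_n$ and $(u/\varepsilon)^2$ uniformly integrable, so their means converge.

It remains to use the known identity $\mathbb E\max_t\{B(t)-t^2\}=3\,\mathbb EZ^2$ (Groeneboom, 2011; Janson, 2013). To see it, note that Brownian scaling gives

$$
\mathbb E\max_t\{B(t)-\lambda t^2\}=\lambda^{-1/3}\,\mathbb E\max_t\{B(t)-t^2\}.
$$

By the envelope theorem, the left side has derivative $-\mathbb EZ^2$ at $\lambda=1$. $\blacksquare$

**Lemma C.4.** *There is $a_0>0$ with the following property. Suppose that $\psi$ vanishes for $|y-1/2|\ge1/4$ and that $\psi_y$ is $a_0$-Lipschitz in $(y,x)$. If $\gamma>0$, suppose also that $\psi_{yy}$ is $\gamma$-Hölder with constant $a_0$. Then $r=y(1-y)+\psi$, with $X$ uniform, defines a distribution in $\mathcal F_\gamma$. Its conditional density is*

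$$
f(y|x)=1+\frac{\psi-y\psi_y}{y^2},
$$

*and its welfare at covariate $x$ and price $p$ is $r(p,x)+\int_p^1r(y,x)\,y^{-1}dy$.*

*Proof.* The function $r/y$ equals one at $y=0$ and zero at $y=1$, and its derivative is minus the displayed $f$. On the support of $\psi$ we have $y\ge1/4$. Hence $f=1+O(a_0)$, the function $f$ is $O(a_0)$-Lipschitz, and $r_{yy}=-2+O(a_0)$. For small $a_0$, $f$ is a density and Assumption 2 holds. The welfare formula is $\mathbb E[Y\mathbf 1\{Y\ge p\}]=pQ(p)+\int_p^1Q$. $\blacksquare$
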